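# Optimal Rates for Online Convex Matrix Factorization with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online convex matrix factorization (cvxMF) builds each basis vector from a small set of stored samples. Agarwal, Peng and Milenkovic [1] stated that, for data of dimension $m$, this restriction raises the surrogate objective by $O(t^{-2/(m+2)})$ after $t$ samples. We show that their exponent is optimal on smooth supports, and we determine how far additional memory can improve it. We consider all selection rules that share the descent property of their algorithm. With $N$ stored samples, the best worst-case rate is
$$(Nt)^{-2/(m+2)}+t^{-2/(m+1)},$$
up to a factor of $(\log t)^{3/(m+2)}$. The lower bound holds for one fixed, nearly uniform distribution on a ball, even if the rule knows that distribution. A new look-ahead algorithm attains the upper bound. Thus about $t^{1/(m+1)}$ representatives are necessary and sufficient to match unlimited memory, although $m+1$ samples describe a basis vector at any one time. We also show that the rate stated in [1] fails on a cube for $m\ge3$, so some condition on the boundary is needed.

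## 1 Introduction

Matrix factorization (MF) represents data through a small number of basis vectors. In convex MF [3], these vectors are convex combinations of samples, which makes them easy to interpret. In online MF [2], samples are processed one at a time and the basis minimizes a running quadratic surrogate, which allows the method to scale.

The online cvxMF algorithm of [1] combines the two approaches. It stores a constant number of representative samples and exchanges one of them for the new sample when this lowers the surrogate. Its analysis rests on the *surrogate gap* $\Delta_t$, which compares the computed basis with the best basis in the convex hull of the support. The stated rate is $\mathbb E\Delta_t=O(t^{-2/(m+2)})$.

To our knowledge, no matching lower bound has been published, and there is apparent room for improvement. The convex hull of all $t$ samples approximates a smooth convex body to within $O((\log t/t)^{2/(m+1)})$ [5]. By Carathéodory's theorem, each optimal basis vector uses at most $m+1$ of these samples. One might therefore expect a better selection rule to reach the exponent $2/(m+1)$ with constant memory.

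We prove that no descent rule does so. The obstruction is that the optimum of the surrogate moves. A sample is useful only while the optimum is near it, so it must either arrive just in time or occupy memory while it waits. We construct a distribution on which the motion persists, and balance these two possibilities to obtain a lower bound for every memory size $N$. We then match the bound up to a logarithmic factor, using the algorithm of [1] for constant $N$ and a forecasting algorithm for general $N$.

Our results complement work on archetypal analysis with access to all samples [4], on streaming approximation of an entire convex hull [6], and on estimation from recently retained data [7]. The closest lower bound in spirit is that of Munro and Paterson [8], in which a moving median escapes from a small set of stored elements. Balancing sampling error against drift is familiar from non-stationary optimization [9]. Here, however, the samples are i.i.d. and the drift is produced by the learning procedure itself. We also use cap estimates as in [5], the mean-field view of stochastic approximation [10], and, following [1], a coordinate descent estimate [11].

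Section 2 fixes the notation and Section 3 describes the algorithms. Section 4 presents the main results, and Section 5 treats a support with corners. The Supplement contains the complete proofs for Section 4.

## 2 Notation and Problem Formulation

Throughout, $m\ge2$ and $[k]=\{1,\dots,k\}$. We write $D[i]$ for a column of a matrix, $x[j]$ for a coordinate of a vector, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\operatorname{cvx}$ for the convex hull.

The samples $x_1,x_2,\dots$ are independent copies of a random vector $X$ supported on a convex body $\mathcal C\subset\mathbb R^m$. A dictionary $D\in\mathcal C^k$ has $k$ columns in $\mathcal C$. For $\lambda>0$, the code of $x$ is
$$\alpha(x,D)\in\arg\min_\alpha\ \tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1 .$$
With $\alpha=\alpha(x,D)$, put $\phi(x,D)=(\alpha\alpha^T,x\alpha^T)$. An algorithm that produces dictionaries $D_0,D_1,\dots$ accumulates the statistics
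$$Z_t=(A_t,B_t)=\frac1t\sum_{u=1}^t\phi(x_u,D_{u-1}).$$
Since $\lambda\|\alpha\|_1\le\|x\|^2/2$, the convex hull $\mathcal Z$ of the values of $\phi$ is bounded. In particular, $\|Z_t-Z_{t-1}\|=O(1/t)$.

For $Z=(A,B)\in\mathcal Z$, define
$$f_Z(D)=\tfrac12\operatorname{Tr}\big(D^TD(A+\kappa I)\big)-\operatorname{Tr}(D^TB).$$
Up to an additive constant, $f_{Z_t}$ is the surrogate of [1, 2], including the ridge term used there to enforce strict convexity. Let $D^\star(Z)$ minimize $f_Z$ over $\mathcal C^k$, and set
$$G_Z(D)=f_Z(D)-f_Z(D^\star(Z)),\qquad \Delta_t=G_{Z_t}(D_t).$$
All our rates concern $\Delta_t$, the quantity bounded in [1, Lemma 2].

## 3 Online Algorithms

A *rule with memory $N$* starts from a set $S_0$ of $N_0\le N$ additional independent samples, where $N_0$ is fixed. It maintains sets $S_t$ and dictionaries $D_t$ such that
$$S_t\subseteq S_{t-1}\cup\{x_t\},\qquad |S_t|\le N,\qquad D_t[i]\in\operatorname{cvx}(S_t)\quad(i\in[k]).$$
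Its decisions may use the entire history $\mathcal F_t$, private randomness and the distribution of $X$. Only the number of representatives is limited.

Let $i_t$ be an independent uniform index in $[k]$, and let $D_t'$ be $D_{t-1}$ with column $i_t$ replaced by $x_t$. A *descent rule* is a rule that satisfies
$$f_{Z_t}(D_t)\le\min\{f_{Z_t}(D_{t-1}),\,f_{Z_t}(D_t')\}.\tag{1}$$
Algorithm 2 of [1] is a descent rule under any tie-breaking, because both dictionaries on the right are feasible in its update. So is the method that stores every sample and minimizes over their convex hull.

The following descent rule spends its memory on samples that will be needed later. It uses the support $\mathcal C$, but not the density.

> **Algorithm 1: Look-ahead cvxMF**
>
> **Input:** A memory size $N\ge\max\{N_0,3k\}$ and a small constant $\delta\in(0,1/4]$.
>
> **Initialization:** Choose the columns of $D_0$ from $S_0$. Set $n=\lfloor N/(3k)\rfloor$, $s_0=\lceil1/\delta\rceil$, and
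> $$L_j=2\big\lceil\min\{(ns_j)^{(m+1)/(m+2)},\delta s_j\}\big\rceil,\qquad s_{j+1}=s_j+L_j.$$
> Block $j$ consists of the times $s_j\le t<s_{j+1}$. For each $j$, write $s=s_j$ and $L=L_j$.
>
> 1. **Forecast.** Set $\hat Z_s=Z_s$ and perform $3L$ steps of
> $$t\hat Z_t=(t-1)\hat Z_{t-1}+\phi\big(\hat x_t,D^\star(\hat Z_{t-1})\big),$$
> using each of $x_{s+1},\dots,x_{s+L/2}$ as $\hat x_t$ for six consecutive steps. Keep the forecasts at $n$ or fewer grid times in block $j+1$, chosen so that every time in that block is within $L_{j+1}/n$ of the grid.
> 2. **Collect.** For each kept forecast $\hat Z$, let $\hat D=D^\star(\hat Z)$. For each $i\in[k]$, keep the sample among $x_{s+L/2+1},\dots,x_{s+L}$ that minimizes
> $$q_i(x)=\langle\nabla_i f_{\hat Z}(\hat D),x-\hat D[i]\rangle+\|x-\hat D[i]\|^2.$$
> These $k$ samples form one cached dictionary for block $j+1$.
> 3. **Update.** At every time $t$, let $D_t$ minimize $f_{Z_t}$ among $D_{t-1}$, $D_t'$ and the dictionaries cached for the current block, if any.

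The algorithm holds $D_t$ and at most two caches, and hence at most $k+2nk\le N$ samples. Its remaining state consists of $O(N)$ numbers.

## 4 Convergence Analysis

We use the following assumptions.

**(A.1) The density of $X$ is bounded below on $\mathcal C$ by a positive constant.** This implies the skewness condition of [1] for radii up to the diameter of $\mathcal C$.

**(A.2) The surrogates are strongly convex.** As proposed in [1], we ensure this by taking $\kappa>0$.

**(A.3) The code is Lipschitz in $D$, uniformly in $x\in\mathcal C$.** This holds for every $k$ if a ridge term is added to the coding problem, as suggested in [1]. For $k=1$ no such term is needed, since
$$\alpha(x,d)=\frac{\sigma(\langle x,d\rangle)}{\|d\|^2},\qquad \sigma(s)=\operatorname{sign}(s)(|s|-\lambda)_+,\tag{2}$$
and the code vanishes near $d=0$. The approximation error is then $\frac12\|x\|^2-\sigma(\langle x,d\rangle)^2/(2\|d\|^2)$. It is continuously differentiable, so the third assumption of [1] holds as well.

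**(A.4) The support has no corners.** For some $r>0$, every point of $\mathcal C$ lies in a closed ball of radius $r$ contained in $\mathcal C$.

Positive constants $c,C$ may change from line to line. They may depend on $m,k,\lambda,\kappa,N_0$ and the distribution, but not on the time, on $N$, or on the rule.

### 4.1 Main Results

**Theorem 1.** *Let $m\ge2$ and $k=1$. There exist $\lambda,\kappa>0$ and a polynomial density on the unit ball, within a factor of two of the uniform density, with the following property. For every $N$, every descent rule with memory $N$, and every $T\ge C$,*
$$\frac1T\sum_{t=T}^{2T-1}\mathbb E\Delta_t\ \ge\ c\Big[\big(NT\log^{3/2}T\big)^{-2/(m+2)}+T^{-2/(m+1)}\Big].$$

This example satisfies (A.1)–(A.4). Any prescribed $\lambda>0$ can be obtained by rescaling the ball.

**Theorem 2.** *Under (A.1), (A.2) and (A.4), for every $k$, every descent rule satisfies*
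$$\mathbb E[\Delta_t\mid\mathcal F_s]\le C(t-s+1)^{-2/(m+2)}\qquad(1\le s\le t).$$

**Theorem 3.** *Under (A.1)–(A.4), for every $k$, Algorithm 1 with a sufficiently small constant $\delta$ satisfies*
$$\mathbb E\Delta_t\le C\big[(Nt)^{-2/(m+2)}+t^{-2/(m+1)}\big].$$

Theorems 1 and 2 show that on supports without corners, the worst-case exponent of the algorithm of [1] is exactly $2/(m+2)$. No descent rule with bounded memory has a larger exponent. By Theorems 1 and 3, memory $N=T^\beta$ at horizon $T$ gives the optimal exponent
$$\min\Big\{\frac{2(1+\beta)}{m+2},\ \frac2{m+1}\Big\}.$$

The proofs use four lemmas. Lemma 4 controls the effect of a change in the surrogate, and Lemma 5 bounds the probability of drawing a good sample. Lemma 6 constructs the distribution for Theorem 1, and Lemma 7 shows that its optimum keeps moving.

**Lemma 4.** *Under (A.2), for $Z,Z'\in\mathcal Z$ and $D\in\mathcal C^k$,*
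$$\|D-D^\star(Z)\|\le C\sqrt{G_Z(D)},\qquad \sqrt{G_Z(D)}\le\sqrt{G_{Z'}(D)}+C\|Z-Z'\|.$$
*In particular, $D^\star$ is Lipschitz.*

**Lemma 5.** *Assume (A.1) and (A.4). Let $q$ be convex, with a gradient that is $K$-Lipschitz and bounded by $K$ on $\mathcal C$. For $0\le h\le K$,*
$$\mathbb P\big(q(X)\le\min\nolimits_{\mathcal C}q+h\big)\ge c_Kh^{(m+1)/2}.$$

For $k=1$, write $a(d)=\mathbb E[\alpha(X,d)^2]$ and $b(d)=\mathbb E[\alpha(X,d)X]$. Let $e_1$ be the first coordinate vector.

**Lemma 6.** *There exist $\lambda\in(0,1)$, $\varepsilon>0$, $0<\kappa\le\lambda(1-\lambda)/5$, and a polynomial density on the unit ball within a factor of two of uniform, such that every unit vector $\theta$, with $y=\theta[1]$, satisfies*
$$(I-\theta\theta^T)b(\theta)=-\varepsilon y^3(e_1-y\theta),\qquad \langle b(\theta),\theta\rangle-a(\theta)\ge4\kappa.$$

For this distribution, set
$$\theta_t=B_t/\|B_t\|,\qquad y_t=\theta_t[1],\qquad M_t=\|B_t\|-A_t,$$
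with $\theta_t=e_1$ if $B_t=0$. Then $\nabla f_{Z_t}(\theta_t)=-(M_t-\kappa)\theta_t$. Whenever $M_t\ge2\kappa$, convexity therefore gives
$$D^\star(Z_t)=\theta_t,\qquad \Delta_t\ge\kappa\big(1-\langle D_t,\theta_t\rangle\big).\tag{3}$$

**Lemma 7.** *For the distribution of Lemma 6, there is $p_0>0$ such that, for every descent rule and every $T\ge C$, the event*
$$\Omega_T=\big\{M_T\ge3\kappa,\ \ c(\log T)^{-1/2}\le y_T\le C(\log T)^{-1/2}\big\}$$
*has probability at least $p_0$.*

We sketch how Theorem 1 follows. On $\Omega_T$, the optimum moves at speed about $v/T$, where $v=(\log T)^{-3/2}$. By (3), a gap of order $w^2$ requires a stored sample in a cap of width $w$ around the optimum. Such a sample is useful for about $\tau=wT/v$ steps, so $N$ slots allow each sample a typical wait of at most $N\tau$ steps. The cap has probability about $w^{m+1}$. We therefore need $N\tau w^{m+1}\gtrsim1$, or $w^{m+2}\gtrsim v/(NT)$.

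## 5 Supports with Corners

The rate in [1] is stated without (A.4). The next example shows that it fails in that generality for $m\ge3$, when $1/m<2/(m+2)$. This is why Theorem 2 requires its own proof.

**Proposition 8.** *Let $X$ be uniform on $[1,1.1]^m$, and let $k=1$, $\lambda=0.9m$ and $0\le\kappa\le0.01$. Every rule, even with unlimited memory, satisfies $\mathbb E\Delta_t\ge ct^{-1/m}$.*

*Proof.* By (2), every code lies in $[0.08,0.31]$, so the surrogates are uniformly strongly convex even for $\kappa=0$. At every point $d$ of the cube, each coordinate of the gradient $(A_t+\kappa)d-B_t$ is at most
$$-0.08(1-1.1\cdot0.31)+0.011<-0.04.$$
Hence the optimum is the vertex $z=(1.1,\dots,1.1)$, and $\Delta_t\ge0.04\|z-D_t\|_1$.

The function $\|z-\cdot\|_1$ is affine on the cube, so its value at $D_t$ is at least its minimum over the $t+N_0$ samples. Since $\mathbb P(\|z-X\|_1\le h)\le(10h)^m$, this minimum exceeds $ct^{-1/m}$ with probability at least $1/2$. ∎

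## Supplement

### S.1 Proofs of Lemmas 4 and 5 and Theorem 2

*Proof of Lemma 4.* Strong convexity gives $G_Z(D)\ge\frac\kappa2\|D-D^\star(Z)\|^2$. The gradient of $f_Z-f_{Z'}$ has norm at most $C\|Z-Z'\|$ on $\mathcal C^k$. Thus
$$G_Z(D)\le f_{Z'}(D)-f_{Z'}(D^\star(Z))+C\|Z-Z'\|\,\|D-D^\star(Z)\|\le G_{Z'}(D)+C\|Z-Z'\|\sqrt{G_Z(D)}.$$
Solving this quadratic inequality proves the second claim. Taking $D=D^\star(Z')$ proves the last. ∎

*Proof of Lemma 5.* It suffices to treat small $h$. Let $d$ minimize $q$ on $\mathcal C$, and take a ball of radius $r$ in $\mathcal C$ that contains $d$.

If $\nabla q(d)=0$, all points of the ball within distance $c_K\sqrt h$ of $d$ qualify. They have volume at least $c_Kh^{m/2}$.

Otherwise, optimality implies that $d$ is on the boundary of the ball and that $\nabla q(d)$ is a positive multiple of the inward unit normal $\nu$. Every $x$ in the ball satisfies $\|x-d\|^2\le2r\langle x-d,\nu\rangle$, so
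$$q(x)-q(d)\le K(1+r)\langle x-d,\nu\rangle.$$
Hence a cap of height $c_Kh$ qualifies, and its volume is at least $c_Kh^{(m+1)/2}$. In both cases (A.1) completes the proof. ∎

*Proof of Theorem 2.* Condition on $\mathcal F_{t-1}$. Write $f=f_{Z_{t-1}}$, $D=D_{t-1}$, $\Delta=\Delta_{t-1}$ and $H=D^\star(Z_{t-1})-D$. By strong convexity,
$$\sum_{i=1}^k\Big(\langle\nabla_if(D),H[i]\rangle+\frac\kappa2\|H[i]\|^2\Big)\le-\Delta.$$
Choose $i$ whose term is at most $-\Delta/k$, and let $\Lambda\ge\kappa$ bound the Hessians of all surrogates. Adding $(\kappa/\Lambda)H[i]$ to column $i$ keeps it in $\mathcal C$ and lowers $f$ by at least $\kappa\Delta/(k\Lambda)$.

Apply Lemma 5 to $f$ as a function of column $i$, with $h=\kappa\Delta/(2k\Lambda)$. With conditional probability at least $c\Delta^{(m+1)/2}$, we have $i_t=i$ and $G_{Z_{t-1}}(D_t')\le(1-c)\Delta$. Let $I_t$ be the indicator of this event. By (1) and Lemma 4,
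$$\sqrt{\Delta_t}\le\sqrt{(1-cI_t)\Delta}+C/t.$$
Squaring and taking expectations gives
$$\mathbb E[\Delta_t\mid\mathcal F_{t-1}]\le\Delta-c\Delta^{(m+3)/2}+\frac{C\sqrt\Delta}t+\frac C{t^2}\le\Delta-\frac c2\Delta^{(m+3)/2}+C't^{-(m+3)/(m+2)},$$
where the last step uses Young's inequality.

Let $u_j=\mathbb E[\Delta_{s+j-1}\mid\mathcal F_s]$. By Jensen's inequality, for $j\ge2$,
$$u_j\le u_{j-1}-cu_{j-1}^{(m+3)/2}+Cj^{-(m+3)/(m+2)}.$$
We prove by induction that $u_j\le\beta_j:=Kj^{-2/(m+2)}$ for a large constant $K$. The case $j=1$ holds because gaps are bounded. If $u_{j-1}\le\beta_j/2$, then $u_j\le\beta_j/2+C/j\le\beta_j$. Otherwise, since $\beta_{j-1}-\beta_j\le4Kj^{-(m+4)/(m+2)}$,
$$u_j-\beta_j\le\big(4K-c(K/2)^{(m+3)/2}+C\big)j^{-(m+3)/(m+2)}\le0.\qquad∎$$

### S.2 Proof of Lemma 6

Let $U$ be uniform on the unit ball, and let $\mathcal P=\operatorname{span}\{1,s^2,s^4\}$. For $q\in\mathcal P$ and a unit vector $\theta$ with $\theta[1]=y$, define
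$$(\mathcal T_\lambda q)(y)=\frac{\mathbb E[\sigma(\langle U,\theta\rangle)^2\,q(U[1])]}{\mathbb E[\sigma(\langle U,\theta\rangle)^2]}.$$
Write $e_1=y\theta+\sqrt{1-y^2}\,\theta'$ with a unit vector $\theta'\perp\theta$. The law of $(\langle U,\theta\rangle,\langle U,\theta'\rangle)$ does not depend on $\theta$ and is symmetric in its second coordinate. Expanding $q(U[1])$ therefore shows that $\mathcal T_\lambda$ is a linear map from $\mathcal P$ to $\mathcal P$.

The weight $\sigma(\langle U,\theta\rangle)^2$ is supported within distance $\sqrt{2(1-\lambda)}$ of $\pm\theta$. Since $q$ is even, $\mathcal T_\lambda$ tends to the identity as $\lambda\uparrow1$. Fix $\lambda<1$ for which it is invertible, and choose $q$ with $(\mathcal T_\lambda q)(y)=-y^4$.

Give $X$ a density proportional to $1+\varepsilon'q(x[1])$, where $\varepsilon'>0$ is small enough that $|\varepsilon'q|\le1/3$ on $[-1,1]$. On the unit sphere, the function $\Psi(\theta)=\frac12\mathbb E\,\sigma(\langle X,\theta\rangle)^2$ then equals a constant minus $\varepsilon y^4/4$, for some $\varepsilon>0$. By (2), $b(\theta)=\nabla\Psi(\theta)$ at unit vectors. Taking tangential components gives the first identity.

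Finally, $\sigma(s)(s-\sigma(s))=\lambda|\sigma(s)|$, so
$$\langle b(\theta),\theta\rangle-a(\theta)=\lambda\,\mathbb E|\sigma(\langle X,\theta\rangle)|.$$
The right side is bounded below by a positive constant, and it remains to take $\kappa$ small. ∎

### S.3 Motion of the Optimum and Proof of Lemma 7

In S.3 and S.4 we use the distribution of Lemma 6, and all times exceed a sufficiently large constant. Write $\alpha_t=\alpha(x_t,D_{t-1})$.

Suppose that $M_{t-1}\ge2\kappa$, so that $2\kappa\le\|B_{t-1}\|\le C$. From $tB_t=(t-1)B_{t-1}+\alpha_tx_t$ and $\|B_t\|\ge\langle B_t,\theta_{t-1}\rangle$, we obtain
$$\theta_t=\theta_{t-1}+\frac{(I-\theta_{t-1}\theta_{t-1}^T)\alpha_tx_t}{(t-1)\|B_{t-1}\|}+O(t^{-2}),$$
$$tM_t\ge(t-1)M_{t-1}+\alpha_t\langle x_t,\theta_{t-1}\rangle-\alpha_t^2.$$
The conditional means of $\alpha_tx_t$ and $\alpha_t^2$ are $b(D_{t-1})$ and $a(D_{t-1})$. By (A.3), (3) and Lemma 4, they are within $C\sqrt{\Delta_{t-1}}$ of $b(\theta_{t-1})$ and $a(\theta_{t-1})$. Lemma 6 now gives
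$$\theta_t=\theta_{t-1}-\gamma_ty_{t-1}^3(e_1-y_{t-1}\theta_{t-1})+\eta_t,\qquad c/t\le\gamma_t\le C/t,\tag{4}$$
$$M_t\ge M_{t-1}+(4\kappa-M_{t-1})/t+\eta_t'.\tag{5}$$
Each of $\eta_t,\eta_t'$ is a martingale difference of size $O(1/t)$ plus a term of size $O(\sqrt{\Delta_{t-1}}/t+t^{-2})$. When $M_{t-1}<2\kappa$, set $\eta_t=0$ and $\eta_t'=0$.

Define the accumulated error
$$\mathcal E(T,T')=\sup_{T\le s\le t\le T'}\Big(\Big\|\sum_{s<u\le t}\eta_u\Big\|+\Big|\sum_{s<u\le t}\eta_u'\Big|\Big).$$
Doob's $L^2$ inequality gives a random variable $W_T\ge0$ such that, for all $T'\le\infty$,
$$\mathcal E(T,T')\le W_T+C\sum_{T\le u<T'}\frac{\sqrt{\Delta_u}}u,\qquad \mathbb E[W_T\mid\mathcal F_T]\le CT^{-1/2}.\tag{6}$$

**Lemma 9.** *There are constants $\bar y,c_1>0$ for which the following claims hold whenever $M_T\ge3\kappa$.*

*P1) If $\mathcal E(T,T')\le\kappa$, then $M_t\ge\min\{M_T,4\kappa\}-\kappa$ for $T\le t\le T'$.*

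*P2) Suppose that $0<y_T\le\bar y$ and $\mathcal E:=\mathcal E(T,2T)\le c_1y_T^3$. Let $\Pi_T=\operatorname{span}\{e_1,\theta_T\}$. For $T\le s\le t\le2T$, we have $M_t\ge2\kappa$, $y_t\in[y_T/2,2y_T]$, and*
$$y_s-y_t\ge2c_1y_T^3\frac{t-s}T-\mathcal E,\qquad \|\theta_t-\theta_s\|\le Cy_T^3\frac{t-s}T+\mathcal E,\qquad \operatorname{dist}(\theta_t,\Pi_T)\le2\mathcal E.$$

*Proof.* For P1, put $\mu=\min\{M_T,4\kappa\}$ and argue by induction on $t$. The induction hypothesis makes (5) available through step $t$. Let $s\in[T,t]$ be the last time with $M_s\ge\mu$. If $s<t$, then $M_{s+1}\ge\mu+\eta_{s+1}'$, and the terms $(4\kappa-M_{u-1})/u$ are nonnegative for $s+1<u\le t$. Hence $M_t\ge\mu-\kappa$.

For P2, take $\bar y$ small. Then P1 applies, so (4) holds throughout the window. As long as the earlier values of $y$ lie in $[y_T/2,2y_T]$, summing (4) gives $|y_t-y_T|\le Cy_T^3+\mathcal E\le y_T/2$. By induction, all values lie in this interval. Summing (4), and separately its first coordinate, now gives the first two displayed bounds for a suitably small $c_1$.

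Let $Q$ be the orthogonal projection onto $\Pi_T^\perp$. Since $Qe_1=Q\theta_T=0$,
$$Q\theta_t=\sum_{T<u\le t}\big(\gamma_uy_{u-1}^4Q\theta_{u-1}+Q\eta_u\big).$$
For small $\bar y$, the coefficients $\gamma_uy_{u-1}^4$ sum to at most $1/2$. Therefore $\max_t\|Q\theta_t\|\le2\mathcal E$. ∎

*Proof of Lemma 7.* Fix a unit vector with first coordinate $3\bar y/4$. Let $\mathcal U$ be the intersection of $\mathcal C$ with a small ball around it, and let $t_0$ be a large constant.

With probability $\mathbb P(X\in\mathcal U)^{N_0+t_0}>0$, the initial samples and the first $t_0$ stream samples all lie in $\mathcal U$. On this event $D_0,\dots,D_{t_0}\in\mathcal U$, so the codes are close to $1-\lambda$ and $M_{t_0}$ is close to $\lambda(1-\lambda)$. If $\mathcal U$ is small enough, independently of $t_0$, then
$$M_{t_0}\ge4\kappa,\qquad y_{t_0}\in[\bar y/2,\bar y].$$

By Theorem 2 and (6),
$$\mathbb E[\mathcal E(T,\infty)\mid\mathcal F_T]\le CT^{-1/2}+C\sum_{u\ge T}\frac{(u-T+1)^{-1/(m+2)}}u\le CT^{-1/(m+2)}.$$
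Put $T_j=2^jt_0$. For large $t_0$, Markov's inequality and a union bound show that, with conditional probability at least $1/2$ given $\mathcal F_{t_0}$,
$$\mathcal E(T_j,\infty)\le T_j^{-1/(2m+4)}\quad\text{for all }j\ge0.$$

Assume that both events occur. By P1, $M_t\ge3\kappa$ for all $t\ge t_0$. Whenever P2 applies at $T_j$, it gives $c_1y_{T_j}^3\le y_{T_j}-y_{T_{j+1}}\le Cy_{T_j}^3$ and $y_{T_{j+1}}\ge y_{T_j}/2$. Consequently,
$$c'\le y_{T_{j+1}}^{-2}-y_{T_j}^{-2}\le C',$$
with constants independent of $t_0$.

Choose $t_0$ so large that $T_j^{-1/(2m+4)}\le c_1(4\bar y^{-2}+C'j)^{-3/2}$ for all $j$. By induction, P2 then applies at every $T_j$, and $y_{T_j}^{-2}$ is comparable to $j+1$. Since P2 also controls the intermediate times, $\Omega_T$ holds for all $T\ge t_0$. ∎

### S.4 Proof of Theorem 1

The descent property enters only through Lemma 7. Put
$$v=(\log T)^{-3/2},\qquad w=c_2\max\Big\{\Big(\frac v{NT}\Big)^{1/(m+2)},\ T^{-1/(m+1)}\Big\}.$$
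The small constant $c_2$ is chosen below, and the other constants in the estimates do not depend on it. All $o(1)$ terms are uniform in $N$ and in the rule. Let
$$\mathcal H=\Big\{\frac1T\sum_{t=T}^{2T-1}\Delta_t\le\frac{\kappa w^2}2\Big\}.$$
We show that $\mathbb P(\Omega_T\cap\mathcal H)\le p_0/2$ for large $T$. Then $\mathbb P(\mathcal H^c)\ge p_0/2$, and the average expected gap is at least $p_0\kappa w^2/4$, as required.

Since $w\ge c_2T^{-1/3}$, (6) gives $\mathbb P(W_T>w)=o(1)$. It therefore suffices to consider
$$\mathcal G=\Omega_T\cap\mathcal H\cap\{W_T\le w\}.$$
On $\mathcal G$, (6) and the Cauchy–Schwarz inequality give $\mathcal E(T,2T)\le Cw=o(v)$. Thus P2 applies, with $y_T^3$ comparable to $v$.

**Each sample is useful only briefly.** Say that a sample $x$ *serves* a time $t\in[T,2T)$ if $x\in S_t$ and $\langle x,\theta_t\rangle\ge1-w^2$. On $\mathcal G$, at least $T/2$ times have $\Delta_t\le\kappa w^2$. By (3) and $D_t\in\operatorname{cvx}(S_t)$, each of these times is served.

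A sample that serves $t$ satisfies $\|x-\theta_t\|\le\sqrt2w$. If it serves both $s$ and $t$, then $|y_s-y_t|\le2\sqrt2w$. By P2, it therefore serves at most $\tau=\lceil CwT/v\rceil$ times. Note that $wT/v\to\infty$.

**Useful samples lie in a thin region.** For a unit vector $\theta$, a two-dimensional subspace $\Pi$ and $\ell\ge w$, define
$$R(\theta,\Pi,\ell)=\{x:\ 1-w^2\le\|x\|\le1,\ \ \operatorname{dist}(x,\Pi)\le C_1w,\ \ \|x-\theta\|\le\ell\}.$$
By P2, we can choose $C_1$ so that, on $\mathcal G$, every serving sample satisfies the first two conditions with $\Pi=\Pi_T$.

Each section of this region parallel to $\Pi$ lies in the intersection of a disc of radius $\ell$ with an annulus of width $O(w^2)$. Its area is $O(w^2\ell)$. Integrating over the other $m-2$ directions gives
$$\mathbb P\big(X\in R(\theta,\Pi,\ell)\big)\le Cw^m\ell.\tag{7}$$

**Case 1: $N\le vT^{1/(m+1)}$.** Here $w=c_2(v/(NT))^{1/(m+2)}\le c_2v/N$. Set $L=8N\tau$. Then $L\le Cc_2T\le T/8$ for small $c_2$. On $\mathcal G$, each served time $t$ is of one of three kinds.

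1. It satisfies $t<T+L$. There are at most $T/8$ such times.

2. It satisfies $t\ge T+L$ and is served by a sample that arrived by time $t-L$. That sample occupies memory for at least $L$ steps of the window. There are at most $NT/L$ such samples, and together they serve at most $\tau NT/L=T/8$ times.

3. It satisfies $t\ge T+L$ and is served by some $x_s$ with $t-L<s\le t$. By P2,
$$\|x_s-\theta_{s-1}\|\le Cw+CvL/T\le C_2Nw.$$
Thus $x_s\in R_s:=R(\theta_{s-1},\Pi_T,C_2Nw)$.

On $\Omega_T$, let $Y$ count the indices $s\in(T,2T)$ with $x_s\in R_s$, and set $Y=0$ elsewhere. At least $T/2$ times are served on $\mathcal G$, so $\mathcal G$ implies $\tau Y\ge T/4$.

Both $\Omega_T$ and $R_s$ are determined before $x_s$ is drawn. By (7), $\mathbb EY\le CTNw^{m+1}$. Markov's inequality gives
$$\mathbb P(\mathcal G)\le C\tau Nw^{m+1}\le\frac{CNTw^{m+2}}v=Cc_2^{m+2}\le\frac{p_0}4$$
for small $c_2$.

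**Case 2: $N>vT^{1/(m+1)}$.** Here $w=c_2T^{-1/(m+1)}$. On $\mathcal G$, every serving sample lies in $R(\theta_T,\Pi_T,Cv)$. This region depends on the earlier samples, so we bound all such regions simultaneously.

Take a $w$-net of the pairs $(\theta,\Pi)$. Every region $R(\theta,\Pi,Cv)$ is then contained in one of $T^{O(1)}$ fixed regions of the same form with larger constants. By (7), each of these has probability at most $Cw^mv$. Since $Tw^mv/\log T\to\infty$, a Chernoff bound and a union bound show that, with probability $1-o(1)$, each contains at most $CTw^mv$ of the first $2T+N_0$ samples.

If this event and $\mathcal G$ both occur, the number of served times is at most
$$C\tau Tw^mv\le CT^2w^{m+1}=Cc_2^{m+1}T<T/2$$
for small $c_2$, which is a contradiction. Hence $\mathbb P(\mathcal G)=o(1)$.

In both cases, $\mathbb P(\Omega_T\cap\mathcal H)\le p_0/4+o(1)$. ∎

### S.5 Proof of Theorem 3

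Set $\omega(s)=(ns)^{-1/(m+2)}+s^{-1/(m+1)}$. Let $\rho_j$ be the maximum of $(\mathbb E\Delta_t)^{1/2}$ over block $j$. Fix $j$, and write $s=s_j$ and $L=L_j$. The definitions give $L\le4\delta s$, $s_{j+1}\le2s$ and $L_{j+1}\le2L$. In particular, the forecast covers blocks $j$ and $j+1$. Below, only constants written $C_\delta$ depend on $\delta$.

**Forecast error.** The function $F(D)=\mathbb E\phi(X,D)$ is Lipschitz by (A.3). For $s\le t<s_{j+2}$,
$$t(Z_t-\hat Z_t)=\sum_{s<u\le t}\big[F(D_{u-1})-F(D^\star(\hat Z_{u-1}))\big]+\Xi_t-\hat\Xi_t,$$
where $\Xi_t$ and $\hat\Xi_t$ are the sums of the terms $\phi-F$ along the true and forecast trajectories.

The sum $\Xi_t$ is a martingale with bounded increments. In $\hat\Xi_t$, replace the dictionary in each group of six steps by its value at the start of that group. This changes each term by $O(1/s)$ and yields a martingale with bounded increments, indexed by the groups. Both sums therefore have $L^2$ norm $O(\sqrt L)$.

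By Lemma 4, the bracketed term has norm at most $C(\sqrt{\Delta_{u-1}}+\|Z_{u-1}-\hat Z_{u-1}\|)$. Let $e$ be the largest $L^2$ norm of $Z_t-\hat Z_t$ over the two blocks. Minkowski's inequality gives $e\le C\delta(\rho_j+\rho_{j+1}+e)+Cs^{-1/2}$. For small $\delta$, it follows that
$$e\le C\delta(\rho_j+\rho_{j+1})+Cs^{-1/2}.\tag{8}$$

**Quality of the cache.** Condition on the forecasts, which are independent of the $L/2$ samples used in Step 2. By optimality of $\hat D$, both terms of $q_i$ are nonnegative on $\mathcal C$, and $q_i(\hat D[i])=0$. By Lemma 5, the smallest observed value of $q_i$ has expectation at most
$$\int_0^\infty\exp\big(-cLh^{(m+1)/2}\big)\,dh\le CL^{-2/(m+1)}.$$
The resulting cached dictionary $\tilde D$ satisfies $G_{\hat Z}(\tilde D)\le C\sum_iq_i(\tilde D[i])$. Hence
$$\mathbb E\,G_{\hat Z}(\tilde D)\le CL^{-2/(m+1)}.\tag{9}$$

**Conclusion.** For $t$ in block $j+1$, choose a grid time $t'$ with $|t-t'|\le2L/n$. Then $\|Z_t-Z_{t'}\|\le CL/(ns)$. In Step 3, $D_t$ is at least as good as the dictionary cached for $t'$. Lemma 4, (8) and (9) give
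$$\rho_{j+1}\le C\Big(L^{-1/(m+1)}+\frac L{ns}+e\Big)\le C_\delta\,\omega(s_j)+C\delta(\rho_j+\rho_{j+1}).$$
Fix $\delta$ so that $C\delta\le1/4$. Then $\rho_{j+1}\le C_\delta\,\omega(s_j)+\rho_j/3$. Since $\omega(s_j)\le2\omega(s_{j+1})$ and $\rho_0\le C_\delta\,\omega(s_0)$, induction gives $\rho_j\le C_\delta\,\omega(s_j)$ for all $j$.

Finally, $n$ is comparable to $N$, every time in block $j$ is at most $2s_j$, and the finitely many times before $s_0$ are covered by the boundedness of $\Delta_t$. ∎

## References

[1] A. Agarwal, J. Peng and O. Milenkovic. Online convex matrix factorization with representative regions. arXiv:1904.02580, 2019.

[2] J. Mairal, F. Bach, J. Ponce and G. Sapiro. Online learning for matrix factorization and sparse coding. *Journal of Machine Learning Research* 11, 2010.

[3] C. Ding, T. Li and M. I. Jordan. Convex and semi-nonnegative matrix factorizations. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 32, 2010.

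[4] B. Osting, D. Wang, Y. Xu and D. Zosso. Consistency of archetypal analysis. arXiv:2010.08148, 2020.

[5] L. Dümbgen and G. Walther. Rates of convergence for random approximations of convex sets. *Advances in Applied Probability* 28, 1996.

[6] A. Blum, V. Braverman, A. Kumar, H. Lang and L. F. Yang. Approximate convex hull of data streams. *ICALP*, 2018.

[7] N. Immorlica, B. Lucier, M. Mobius and J. Siderius. Online algorithms with limited data retention. arXiv:2404.10997, 2024.

[8] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science* 12, 1980.

[9] O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. *Operations Research* 63, 2015.

[10] L. Ljung. Analysis of recursive stochastic algorithms. *IEEE Transactions on Automatic Control* 22, 1977.

[11] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization* 22, 2012.
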